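# A supporting line proof of the risk aversion comparison in discounted one-armed bandit problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose that, at each period, an agent pulls either a certain arm, whose reward is constant, or a random arm, whose state moves only when it is pulled. The agent maximizes the expected discounted sum of rewards. Chancelier, De Lara and de Palma [4, Theorem 1] compared two such agents who break ties in favor of the random arm. They proved that a concave, strictly increasing transformation of the rewards can only shrink the set of states where the random arm is selected. This remains true if the certain reward is then raised and the random reward lowered. We give a simpler proof of their theorem, under the same hypotheses.

The proof in [4], the only earlier one that we know, relies on the optimality of the Gittins index rule [5]. The index is a supremum, over stopping times, of ratios of expectations. For each stopping time, the authors change the probability measure and apply Jensen's inequality twice, first over time and then over trajectories. The proof below needs no index theorem, stopping time, change of measure or dynamic programming equation. Concavity is used once, before any expectation is taken, to draw a supporting line at the certain reward. The rest is linear.

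Both of our ingredients are classical. The supporting line is the usual way to prove Jensen's inequality. In risk theory, bounding one net payoff by a multiple of another is the easy half of the diffidence theorem of Gollier and Kimball [6]. The second ingredient, that pulling the certain arm only postpones the problem, underlies the standard reduction of one-armed bandits to stopping problems (see [2] and the introduction of [4]). Our contribution is to observe that these two facts suffice.

Related comparisons have been made in other settings. Yaari [9] ranks agents by the gambles that they accept in place of a sure outcome, and Pease and Whitmeyer [7] characterize the actions that gain from risk aversion in static problems. Bäuerle and Popp [1, Theorem 7.1] show that more risk averse agents stop no later in a risk-sensitive, continuous-time stopping problem. The bandit model considered here is applied to road choice in [3].

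Section 2 contains the proof of the comparison theorem (Theorem 1). In Section 3, we recover its application to risk aversion (Proposition 2).

## 2 Comparison of net rewards and of choices in a one-armed bandit problem

We use the model of [4]. Two decision-makers $i\in\{M,L\}$ share a measurable state space $\mathbb S$, a transition kernel on $\mathbb S$ and a discount factor $\rho\in\,]0,1[$. In state $s$, the *certain arm* $C$ pays $\Psi^i(C,s)=\Psi^i_C\in\mathbb R$ and leaves the state unchanged. The *random arm* $R$ pays $\Psi^i(R,s)=\Psi^i_R(s)$, where $\Psi^i_R:\mathbb S\to\mathbb R$ is measurable, and moves the state according to the kernel.

A *strategy* $v$ picks $v_t\in\{C,R\}$ as a measurable function of $s_0,\dots,s_t$. Decision-maker $i$ maximizes $\mathbb E[\sum_{t\ge0}\rho^t\Psi^i(v_t,s_t)]$. As is implicit in [4], this criterion is assumed to be well defined for every strategy and initial state. It may be infinite.

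Subtracting the constant $\Psi^i_C/(1-\rho)$ from the criterion changes no decision. The best *net gain* from state $s$, when the first arm pulled is $a\in\{C,R\}$, is then

$$
Q^i_a(s):=\sup_{v\,:\,v_0=a}\ \mathbb E\Big[\sum_{t=0}^\infty\rho^t\big(\Psi^i(v_t,s_t)-\Psi^i_C\big)\ \Big|\ s_0=s\Big].
$$

Decision-maker $i$ *selects the random arm* in state $s$ if $Q^i_R(s)\ge Q^i_C(s)$, and the certain arm otherwise. Thus ties go to the random arm, and below "increasing" is meant strictly. Both conventions are those used in the last step of the proof in [4].

**Theorem 1 (Chancelier, De Lara and de Palma [4])** *Let $\varphi:\mathbb R\to\mathbb R$ be concave and increasing, and suppose that*

$$
\Psi^M_C\ge\varphi(\Psi^L_C)\qquad\text{and}\qquad\Psi^M_R(s)\le\varphi\big(\Psi^L_R(s)\big)\quad\forall s\in\mathbb S. \tag{1}
$$

*Then $L$ selects the random arm in every state where $M$ selects it.*

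Equivalently, $M$ selects the certain arm in every state where $L$ selects it.

**Proof.** Let $\lambda$ be the slope of a supporting line of the concave function $\varphi$ at $\Psi^L_C$. Then $\lambda\ge\varphi(\Psi^L_C+1)-\varphi(\Psi^L_C)>0$, and (1) gives, for every $s$,

$$
\Psi^M_R(s)-\Psi^M_C\ \le\ \varphi\big(\Psi^L_R(s)\big)-\varphi(\Psi^L_C)\ \le\ \lambda\big(\Psi^L_R(s)-\Psi^L_C\big). \tag{2}
$$

The certain arm has net reward $0$ for both decision-makers. So, under any given strategy, the net reward of $M$ at each period is at most $\lambda$ times that of $L$. Taking discounted sums, expectations and suprema, we get

$$
Q^M_R(s)\le\lambda\,Q^L_R(s). \tag{3}
$$

The state does not move while $C$ is pulled. Hence the strategies starting with $C$ in state $s$ are "always $C$", whose net gain is $0$, and the strategies starting with $R$ postponed by a fixed number $n\ge1$ of periods, which multiplies their net gain by $\rho^n$. Therefore

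$$
Q^i_C(s)=\max\{0,\ \rho\,Q^i_R(s)\}, \tag{4}
$$

so that $i$ selects the random arm if and only if $Q^i_R(s)\ge0$. By (3), if this holds for $M$, it holds for $L$. □

The next two remarks are not needed for the proof. They show that the same argument covers other readings of the word "selects".

*Ties.* Suppose that ties go to the certain arm, and that the values $Q^i_R(s)$ are finite. By (4), $i$ now selects the random arm if and only if $Q^i_R(s)>0$, so the conclusion again follows from (3). Here $\lambda\ge0$ is enough, and $\varphi$ need only be concave and nondecreasing. When ties go to the random arm, a nondecreasing $\varphi$ is not enough: take $\varphi\equiv0$, $\Psi^M\equiv0$, $\Psi^L_C=0$ and $\Psi^L_R\equiv-1$.

*Indexes.* In the proof in [4], selection of the random arm is expressed as $\mu^i_R(s)\ge\Psi^i_C$, where

$$
\mu^i_R(s):=\sup_{\tau>0}\frac{\mathbb E\big[\sum_{t=0}^{\tau-1}\rho^t\Psi^i_R(s_t)\mid s_0=s\big]}{\mathbb E\big[\sum_{t=0}^{\tau-1}\rho^t\mid s_0=s\big]}
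$$

and $\tau$ ranges over the stopping times of the random arm. Each ratio is an average of $\Psi^i_R$ with weights that do not depend on $i$. Averaging (2) and taking suprema therefore gives

$$
\mu^M_R(s)-\Psi^M_C\le\lambda\big(\mu^L_R(s)-\Psi^L_C\big),
$$

which proves the theorem in this form too, without (4). When $\mu^L_R(s)$ is finite, we may apply this inequality with the certain rewards $\Psi^L_C=\mu^L_R(s)$ and $\Psi^M_C=\varphi(\mu^L_R(s))$. This recovers the bound $\mu^M_R(s)\le\varphi(\mu^L_R(s))$ obtained along the way in [4].

## 3 Risk aversion and time spent on the random arm

We now specialize to rewards that are utilities of gains. The certain arm yields the gain $x_C$. The random arm yields independent draws from an unknown law $\nu$, and its state is the current belief $\pi$ about $\nu$, updated after each draw. For an increasing utility function $U^i$, the rewards are

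$$
\Psi^i_C=U^i(x_C),\qquad\Psi^i_R(\pi)=\int\pi(d\nu)\int\nu(dx)\,U^i(x).
$$

We assume that these integrals converge absolutely for every belief in the state space, and we keep the assumptions and the selection rule of Theorem 1.

Following Pratt [8], we call $M$ *more risk averse* than $L$ if $U^M=\varphi\circ U^L$ with $\varphi$ concave and increasing. We take $\varphi$ to be defined on an open interval containing the range of $U^L$.

**Proposition 2 ([4, Proposition 2])** *Let $M$ be more risk averse than $L$. Suppose that they start from the same prior and face the same sequence of draws of the random arm. If $M$ selects the random arm at periods $0,\dots,t$, then so does $L$.*

**Proof.** A supporting line of $\varphi$ at $U^L(x_C)$ has a slope $\lambda>0$, and for every gain $x$,

$$
U^M(x)-U^M(x_C)\le\lambda\big(U^L(x)-U^L(x_C)\big).
$$

Integrating in $x$ and $\nu$ shows that (1) holds with $\varphi$ replaced by the increasing affine function $y\mapsto\Psi^M_C+\lambda(y-\Psi^L_C)$. By Theorem 1, if both decision-makers hold the same belief and $M$ selects the random arm, then $L$ selects it too. They then observe the same draw and again hold the same belief. The result follows by induction on $t$. □

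A decision-maker who selects the certain arm stays in the same state, and thus selects it forever. Consequently, along every sequence of draws, $M$ pulls the random arm at most as many times as $L$.
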